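# Dimension-free bounds on concurvity for functional semiparametric additive models with log-concave scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component scores are uncorrelated, but nonlinear functions of them can nearly cancel. We study this concurvity for $d$ jointly log-concave scores, without independence or sparsity. Suppose that the components are all quadratic, or all lie in a fixed natural cubic spline space with knots inside an interval where the marginal densities are bounded below. We prove that the standard deviation of their sum bounds the nonlinear part of every component, with a constant free of $d$. Linear parts can suffer a variance inflation of order $d$, and this order is sharp. For a correctly specified model, least squares estimates each nonlinear part at the root-$n$ rate even when $d$ is a small multiple of $n$. We also show that the variance of every quadratic polynomial of an isotropic log-concave vector is at least an absolute constant times the squared operator norm of its matrix. Finally, for log-concave scores, infinitely many components are identifiable whenever their second-order Sobolev norms are square summable.

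*MSC:* 62G08, 62R10, 60E15

*Keywords:* Concurvity; Functional principal component analysis; Log-concave distribution; Stochastic localization

## 1. Introduction

Additive models are a standard way to relate a scalar response to a random curve. Müller and Yao [17] proposed to model the mean response as a sum of functions of the functional principal component (FPC) scores. Zhu et al. [24] added component selection. Sang et al. [20] added linear effects of scalar covariates, which gives the functional semiparametric additive model (FSAM).

The analysis of the Tecator data in [20] raises a basic question. Twenty scores are retained, the last ten prove important for prediction, and fifteen fitted components are displayed individually. The authors therefore recommend retaining many scores. Their theory, however, controls the fitted components only through their sum, and for a fixed number $d$ of scores. Since the scores need not be independent, the sum can be small while its terms are large, a phenomenon called concurvity [5]. Can the shape of one component be lost as more scores are retained?

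Stone [21] bounded the components by their sum when the joint density is bounded above and below on a cube, with a constant exponential in $d$. Müller and Yao [17] assumed independent scores. Guo and Zhang [10] obtained dimension-free bounds for marginal transformations of pairwise Gaussian vectors. Wong et al. [23] treated estimated scores and a growing number of components.

We consider log-concave scores. For these laws, dimension-free *upper* bounds on variances are now known, for quadratic forms [2,7,13] and for general functions through the Kannan–Lovász–Simonovits (KLS) theorem [3]. Concurvity calls for *lower* bounds. Glazer and Mikulincer [9] proved dimension-free lower bounds for polynomials of independent variables. They also showed that isotropy and log-concavity do not suffice when coefficients are measured in the Euclidean norm. Related estimates for general log-concave laws, such as those of [12], involve constants that depend on the dimension.

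We make three contributions, all for log-concave laws. First, an additive function with uniformly bounded third derivatives cannot be nearly constant if one component is visibly non-quadratic, however many components there are. Second, we prove a dimension-free lower bound on the variance of an arbitrary quadratic polynomial. To our knowledge, neither bound has appeared before. Third, we derive consequences for the FSAM. For suitable fixed bases, these are the sharp order in Stone's inequality and root-$n$ estimation with $d$ proportional to $n$. For square summable Sobolev components, we obtain identifiability with $d=\infty$.

Section 2 describes the model and the estimator. Section 3 gives two examples, Section 4 states the results, and Section 5 discusses their limits. Proofs are in Appendix A.

## 2. Model and estimation method

### 2.1. Functional semiparametric additive model

Let $X$ be a square integrable random curve with FPC scores $\xi_j$ and eigenvalues $\lambda_j>0$. Put $U_j=\xi_j/\sqrt{\lambda_j}$ and $\zeta_j=\Phi(U_j)$, where $\Phi$ is the standard normal distribution function. With $z\in\mathbb R^p$, the FSAM is

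$$
\mathrm E(Y\mid X,z)=b+\sum_{j\ge1}f_j(\zeta_j)+z^\top\alpha. \tag{1}
$$

Each $f_j$ belongs to the Sobolev space $\mathcal H^\ell[0,1]$. We write $g_j=f_j\circ\Phi$ and $U=(U_1,\dots,U_d)^\top$. The vector $U$ is isotropic: it has mean zero and covariance $I$.

Our structural assumption is that $U$ has a log-concave density. This holds for Gaussian curves. It also holds for Gaussian curves conditioned on a convex event, such as positivity or boundedness, whose scores are generally dependent.

### 2.2. Estimation method

Fix a nondegenerate compact interval $\mathcal I$. A finite-dimensional space $\mathcal S$ of functions on $\mathbb R$ that contains the constants is *admissible* if either of the following holds.

(i) Each $g\in\mathcal S$ has a Lipschitz second derivative and a piecewise continuous third derivative. Moreover, any $g\in\mathcal S$ that is a polynomial of degree at most two on $\mathcal I$ is affine on $\mathbb R$.

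(ii) $\mathcal S$ is the space of polynomials of degree at most two.

Natural cubic splines with fixed knots interior to $\mathcal I$ satisfy (i). So do the functions $f\circ\Phi$, where $f$ is a cubic spline with fixed knots interior to $\Phi(\mathcal I)$.

Let $\|g\|_*$ be the distance in $L^2(\mathcal I)$ from $g$ to the affine functions. It measures the nonlinear part of $g$. On the space of splines $f\circ\Phi$ it vanishes only for constants, so there it controls the whole component up to a constant.

The estimator $(\hat g_1,\dots,\hat g_d,\hat\alpha)$ is any least squares fit among the functions

$$
G(u,z)=\sum_{j=1}^d g_j(u_j)+z^\top\alpha,\qquad g_j\in\mathcal S. \tag{2}
$$

## 3. Examples

### 3.1. The Euclidean ball

If $U$ is uniform on the ball of radius $\sqrt{d+2}$, then it is isotropic and $\operatorname{var}(\sum_jU_j^2)=4d/(d+4)$. Each summand has variance of order one. Thus a dimension-free bound can at best control the largest component.

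### 3.2. A confounded slope

Let $\varrho$ be an even convex function with a unique minimizer. Multiply it by a positive constant so that the density proportional to $e^{-\varrho}$ has variance one. Let $U_2,\dots,U_d$ be independent with this density, and let $\mathcal E$ be an independent standard exponential variable. Put

$$
T=\sum_{j\ge2}\varrho(U_j)+\mathcal E,\qquad s^2=\operatorname{var}T\asymp d,\qquad U_1=(T-\mathrm ET)/s.
$$

The density of $(T,U_2,\dots,U_d)$ is proportional to $e^{-t}$ on a convex set. Hence $U$ is log-concave, and it is isotropic by symmetry. Yet

$$
F=U_1-s^{-1}\sum_{j\ge2}\varrho(U_j)\quad\text{satisfies}\quad \operatorname{var}F=s^{-2}\asymp 1/d.
$$

With standard normal errors and $n$ observations, the regressions $\pm\sqrt{d/n}\,(F-\mathrm EF)$ have bounded Kullback–Leibler divergence. The worst-case squared error for the slope of the first component is therefore at least of order $d/n$. The function $\varrho$ can be a quadratic or a natural cubic spline.

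## 4. Theoretical properties

The first two theorems are the main results. We write $|\cdot|$ for the Euclidean norm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, and let $U\in\mathbb R^d$ be log-concave with $\eta I\preceq\operatorname{cov}U\preceq\eta^{-1}I$. Let $g_1,\dots,g_d$ have 1-Lipschitz second derivatives. Suppose that, for some $k$, we have $g_k'''\ge\eta$ almost everywhere on an interval $J$ with $\Pr(U_k\in J)\ge\eta$. Then*

$$
\Pr\Big\{\Big|\sum_{j=1}^d g_j(U_j)\Big|\ge\eta^{C}\Big\}\ge\eta/200.
$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every isotropic log-concave $U\in\mathbb R^d$, every symmetric matrix $Q$ and every vector $b$,*

$$
\operatorname{var}(U^\top QU+b^\top U)\ge c\,\|Q\|_{\mathrm{op}}^2 .
$$

By Section 3.1, the operator norm cannot be replaced by any Schatten norm of finite order.

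For the statistical consequences, fix $\kappa\in(0,1)$ and consider the following assumptions.

(A.1) $U$ is log-concave and $\kappa I\preceq\operatorname{cov}U\preceq\kappa^{-1}I$.

(A.2) Each $U_j$ has density at least $\kappa$ on $\mathcal I$.

(A.3) The space $\mathcal S$ is admissible.

(A.4) $|z|\le\kappa^{-1}$ and $\operatorname{cov}\{z-\mathrm E(z\mid U)\}\succeq\kappa I$.

In the next two statements, $c$ and $C$ are positive and depend only on $\kappa,\mathcal I,\mathcal S$ and $p$.

**Theorem 3.** *Under (A.1)–(A.3), every $F=\sum_jg_j(U_j)$ with $g_j\in\mathcal S$ satisfies*

$$
\Pr\big(|F|\ge c\max_j\|g_j\|_*\big)\ge c, \tag{3}
$$

$$
\max_j\|g_j\|_*^2\le C\operatorname{var}F,\qquad \sum_j\operatorname{var}g_j(U_j)\le C\,d\operatorname{var}F. \tag{4}
$$

Section 3.2 shows that the factor $d$ in (4) is sharp. That example satisfies (A.2) for large $d$ and a fixed $\kappa$, by the central limit theorem and log-concavity.

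Now let $(U_{(i)},z_i)$, $i\le n$, be independent copies of $(U,z)$, and let $Y_i=m_i+\varepsilon_i$. Given the collection $\mathcal D$ of all $(U_{(i)},z_i,m_i)$, assume that the errors are centered and uncorrelated, with variances at most $\sigma^2$. For any $G^0$ of the form (2), with parameters $g_j^0$ and $\alpha^0$, put $\rho_n^2=n^{-1}\sum_i\{m_i-G^0(U_{(i)},z_i)\}^2$.

**Corollary 1.** *Assume (A.1)–(A.4) and $d\le cn$. With probability at least $1-e^{-cn}$,*

$$
\max_k\mathrm E\big(\|\hat g_k-g_k^0\|_*^2\mid\mathcal D\big)+\mathrm E\big(|\hat\alpha-\alpha^0|^2\mid\mathcal D\big)\le C(\sigma^2/n+\rho_n^2).
$$

For a correctly specified model, $\rho_n=0$. The corollary also covers estimated scores that satisfy the assumptions, with their error entering through $\rho_n$. For instance, log-concavity is preserved when a log-concave curve is measured on a fixed grid with independent Gaussian noise and scored by an affine rule trained on a separate sample.

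The last result needs no truncation and no fixed basis.

**Theorem 4.** *Suppose that the standardized scores $(U_1,\dots,U_d)$ are log-concave for every $d$, that $\mathrm E|z|^2<\infty$, and that $\operatorname{cov}\{z-\mathrm E(z\mid X)\}\succ0$. Consider (1) with $\mathrm Ef_j(\zeta_j)=0$ and $\sum_j\|f_j\|_{\mathcal H^2}^2<\infty$. The series converges in $L^2$. Within this class, $\mathrm E(Y\mid X,z)$ determines $b$, $\alpha$ and, almost surely, every $f_j(\zeta_j)$.*

## 5. Conclusions and discussions

For log-concave scores and an admissible basis, retaining more scores inflates the variance of a fitted nonlinear part by at most a bounded factor, as long as $d\le cn$. This supports the recommendation of [20]. Slopes require more caution, as Section 3.2 shows.

The constants in Theorem 3 depend on the basis, and we do not obtain optimal rates for a growing number of knots. Spaces containing both $u^2$ and non-quadratic functions are not covered. We have not bounded $\rho_n$ for any particular score estimator. These questions remain for future work.

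## Appendix A. Proofs

### A.1. Preliminaries

In Sections A.1–A.4, $c$ and $C$ are absolute positive constants. We write $W_2$ for the quadratic Wasserstein distance and use the following known facts.

**(F1)** Log-concavity is preserved by marginalization, convolution and restriction to convex sets. A univariate log-concave density of variance one is at most one and has exponential tails with absolute constants. An isotropic log-concave density on $\mathbb R^d$ is at least $c_d>0$ on the ball $|x|\le1/9$ [14]. Any univariate density bounded by $M$ has variance at least $1/(12M^2)$ and mean absolute deviation at least $1/(4M)$.

**(F2)** A log-concave law $\nu$ with covariance $A$ satisfies $\operatorname{var}_\nu f\le C\|A\|_{\rm op}\mathrm E_\nu|\nabla f|^2$ [3, Theorem 1.1]. Together with $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu)}$ [19], this gives $W_2^2(\nu,\nu')\le C\|A\|_{\rm op}\operatorname{var}_\nu(d\nu'/d\nu)$.

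**(F3)** Let $(X_0,X_1)$ be the optimal quadratic coupling of densities $q_0,q_1$. Then $X_\tau=(1-\tau)X_0+\tau X_1$ has a density $q_\tau$ with $q_\tau(X_\tau)\le q_0(X_0)^{1-\tau}q_1(X_1)^\tau$ almost surely [16]. If $q_0$ is log-concave, it follows that

$$
\int q_\tau^2/q_0\le\mathrm E\{(q_1/q_0)(X_1)^\tau\}\le\int q_1^2/q_0 .
$$

**(F4)** For $\Gamma\succeq0$, call a density $q$ *$\Gamma$-log-concave* if $q(x)e^{x^\top\Gamma x/2}$ is log-concave. Its covariance $A$ then satisfies $\Gamma\preceq A^{-1}$ [4]. If $\Gamma=I/s$, then $W_2^2(q',q)\le2s\,\mathrm{KL}(q'\|q)$ for every density $q'$ [18].

**(F5)** If positive weights $w_a$ sum to one and nonnegative measurable functions satisfy $f(\sum w_ay_a)\ge\prod f_a(y_a)^{w_a}$ for all $y_a$, then $\int f\ge\prod(\int f_a)^{w_a}$. This is the Prékopa–Leindler inequality [4].

### A.2. Arithmetic progressions in large sets

We isolate one component by finite differences, as in the classical Darmois–Skitovich argument. The difficulty is to find a suitable progression inside a set of large probability. The averaging of chords below is suggested by the convexity of Macbeath regions [15].

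Define the convex functions $\varphi_0(v)=|v|$ and $\varphi_{\pm j}(v)=\pm v_j$ for $1\le j\le d$. For $t\in\mathbb R^{2d+1}$, put $\mathcal C(t)=\{v:\varphi_i(v)\le t_i\text{ for all }i\}$.

**Lemma 1.** *Let $w$ be a random vector with $|w|\le R$, where $R$ is a positive integer multiple of $\delta>0$. There are finitely many vectors $t^a$ and positive weights $\omega_a$ summing to one such that*

$$
\Pr\{w\in\mathcal C(t^a)\}\ge\rho:=\exp\{-(2R/\delta)^C\},\qquad \sum_a\omega_at_i^a\le\mathrm E\varphi_i(w)+4\delta\quad\text{for all }a,i .
$$

**Proof.** Restrict the entries of $t$ to $\delta\mathbb Z\cap[-R,R]$. By the finite minimax theorem, it suffices to find, for each probability vector $\pi$, one $t$ with $\Pr\{w\in\mathcal C(t)\}\ge\rho$ and $\sum_i\pi_i\{t_i-\mathrm E\varphi_i(w)\}\le4\delta$.

Put $\gamma=(\delta/2R)^3$. Call $i$ heavy if $i=0$ or $\pi_i>\gamma$. Divide the other indices into at most $1+1/\gamma$ groups, each of weight at most $2\gamma$.

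For heavy $i$, let $t_i(w)$ be $\varphi_i(w)$ rounded up to $\delta\mathbb Z$. On a group, put $t_i(w)=R$ if the group contains an index $i'$ with $|\varphi_{i'}(w)|>\delta$, and put $t_i(w)=\delta$ otherwise. There are at most $2R^2/\delta^2$ such indices $i'$. Hence $w\in\mathcal C\{t(w)\}$ and

$$
\sum_i\pi_i\{t_i(w)-\varphi_i(w)\}\le2\delta+2R\cdot2\gamma\cdot2R^2/\delta^2=3\delta .
$$

By Markov's inequality, $\sum_i\pi_i\varphi_i(w)$ is at most its mean plus $\delta$ with probability at least $\delta/(3R)$. The map $t(\cdot)$ takes at most $(6R/\delta)^{1+1/\gamma}$ values. Its most probable value on this event has the required properties. ∎

**Lemma 2.** *For $0<\delta\le\eta\le1/2$ there is $h=h(\eta,\delta)\ge\delta^C$ with the following property. Let $\mu$ be log-concave on $\mathbb R^d$ with covariance between $\eta I$ and $\eta^{-1}I$. Let $\mu(\mathcal G)\ge199/200$, and let $e_k$ be a coordinate vector. Then there are $x,v$ such that*

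$$
x,\ x+hv,\ x+2hv,\ x+3hv\in\mathcal G,\qquad |v|\le C/\eta,\qquad\|v-e_k\|_\infty\le\delta .
$$

**Proof.** It suffices to obtain the last bound with $6\delta$. Let $\nu=\mu*\mathcal N(0,sI)$, with density $q=e^{-V}$. The value $s\in(0,1]$ is chosen in Step 3, and no earlier constant depends on it. Put

$$
D(y,v)=V(y+v)+V(y-v)-2V(y)\ge0 .
$$

*Step 1: a random chord with the right mean.* Let $Y_0\sim\nu$. The vectors $\mathrm E\{\chi(Y_0)(Y_0-\mathrm EY_0)\}$ with $|\chi|\le1$ form a compact convex set. By (F1), its support function is at least $\sqrt\eta/4$ on unit vectors. Choose $\chi$ giving the vector $\sqrt\eta\,e_k/4$.

The law $\nu'=\{1+(\chi-\mathrm E\chi)/2\}\nu$ satisfies $\nu'\le2\nu$. Couple $Y_0$ optimally with $Y_1\sim\nu'$, and put

$$
h_0=\sqrt\eta/16,\qquad w=(Y_1-Y_0)/(2h_0),\qquad Z=(Y_0+Y_1)/2 .
$$

Then $\mathrm Ew=e_k$, and (F2) gives $\mathrm E|w|^2\le B^2$ with $B=C/\eta$. By (F3), the density $\tilde q$ of $Z$ satisfies

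$$
\tilde q(Z)\le\sqrt2\,q(Z)e^{-D(Z,h_0w)/2}.
$$

Thus $\tilde q\le\sqrt2q$ and $\mathrm Ee^{D(Z,h_0w)/2}\le\sqrt2$.

Condition on the event $\{|w|\le R,\ D(Z,h_0w)\le R\}$, whose complement has probability at most $CB^2/R^2$. Take $R\in\delta\mathbb Z$ of order $B^2/\delta$, with a sufficiently large constant. By Cauchy–Schwarz, the conditioned variables satisfy $|\mathrm Ew-e_k|\le\delta$ and $\mathrm E|w|\le2B$, and the law of $Z$ is at most $3\nu$.

*Step 2: averaging chords.* Apply Lemma 1 to the conditioned $w$. The closed sets

$$
E_a=\{y:D(y,h_0v)\le R\text{ for some }v\in\mathcal C(t^a)\}
$$

have $\nu(E_a)\ge\rho/3$. Put $\lambda=\min\{1/R,\log(4/3)/\log(3/\rho)\}$, $h_1=\lambda h_0$ and $R_0=2B+2$. Let $E$ be the closed set of $y$ for which some $v$ satisfies

$$
D(y,h_1v)\le3,\qquad|v|\le R_0,\qquad\|v-e_k\|_\infty\le5\delta. \tag{5}
$$

Take $y_0\in\mathbb R^d$ and $y_a\in E_a$, with associated vectors $v_a$. Set $y=(1-\lambda)y_0+\lambda\sum\omega_ay_a$ and $v=\sum\omega_av_a$. Lemma 1 gives the last two bounds in (5). Convexity of $V$ gives

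$$
D(y,h_1v)\le1+2\Delta_V,\qquad\Delta_V=(1-\lambda)V(y_0)+\lambda\sum\omega_aV(y_a)-V(y)\ge0 .
$$

Hence either $y\in E$ or $\Delta_V>1$. Apply (F5) with $f=q(1_E+e^{-1}1_{E^c})$ and the functions $q$ and $q1_{E_a}$. This yields

$$
\nu(E)+e^{-1}\nu(E^c)\ge(\rho/3)^\lambda\ge3/4,
$$

so $\nu(E)\ge1/2$.

*Step 3: returning to $\mu$.* Let $\mu_y(dx)\propto e^{-|x-y|^2/(2s)}\mu(dx)$. This law is $(I/s)$-log-concave with mean $y-s\nabla V(y)$, and $\int\mu_y\,\nu(dy)=\mu$. Choose $y\in E$ with $\mu_y(\mathcal G^c)\le1/100$, and choose $v$ as in (5). Set

$$
\sqrt s=h_1\delta^2/(48R_0),\qquad r=\sqrt s/R_0\le h_1/2 .
$$

The law $\mu_{y+rv}$ is the exponential tilt of $\mu_y$ by $rv/s$. By (F4), the corresponding cumulant generating function has second derivative at most $r^2|v|^2/s\le1$. Therefore

$$
\mathrm{KL}(\mu_{y+rv}\|\mu_y)\le r^2|v|^2/(2s),\qquad\int(d\mu_{y+rv}/d\mu_y)^2d\mu_y\le e .
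$$

Couple $X_0\sim\mu_y$ and $X_1\sim\mu_{y+rv}$ optimally, and put $\Delta=X_1-X_0$. By (F4), $\mathrm E|\Delta|^2\le r^2|v|^2$. Convexity and (5) give

$$
v^\top\{\nabla V(y+rv)-\nabla V(y)\}\le3/(h_1-r)\le6/h_1.
$$

Thus $\mathrm Ev^\top\Delta\ge r|v|^2-6s/h_1$, and

$$
\mathrm E|\Delta/r-v|^2\le12s/(rh_1)=\delta^2/4 .
$$

By (F3) and Cauchy–Schwarz, $\Pr(X_\tau\notin\mathcal G)\le\sqrt{e/100}$ for each $\tau$. Since $4\sqrt{e/100}+1/4<1$, some realization has $X_0,X_{1/3},X_{2/3},X_1\in\mathcal G$ and $|\Delta/r-v|\le\delta$. Take $h=r/3$ and the direction $\Delta/r$. The choices above give $h\ge\delta^C$. ∎

### A.3. Proof of Theorem 1

Let $\mu$ be the law of $U$ given $U_k\in J$. It is log-concave, with covariance at most $\eta^{-2}I$. Its projections on unit vectors have densities at most $\eta^{-3/2}$. By (F1), Lemma 2 applies with $\eta'=\eta^3/12$.

Take $\delta=c\eta\eta'^2$ and $h=h(\eta',\delta)$. Write $F(x)=\sum_jg_j(x_j)$ and $\tau=h^3\eta/16\ge\eta^C$. If $\Pr\{|F(U)|\ge\tau\}<\eta/200$, then $\mathcal G=\{x:x_k\in J,\ |F(x)|<\tau\}$ contains a progression as in Lemma 2. The third difference of $F$ along it is less than $8\tau$.

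The third difference of $g_j$ equals $(hv_j)^3$ times an average of $g_j'''$ over the corresponding segment. For small $c$, the third difference of $F$ is therefore at least

$$
h^3\{\eta(1-\delta)^3-\delta|v|^2\}\ge h^3\eta/2=8\tau .
$$

This is a contradiction. ∎

### A.4. Proof of Theorem 2

Write $F(x)=x^\top Qx+b^\top x+b_0$. Lemma 3 controls $Q$ in directions where the covariance bound in (F4) is nearly an equality. We then express any rank-one matrix as the mean of a signed matrix martingale that is mostly carried by such directions.

**Lemma 3.** *Let $\mu$ be $\Gamma$-log-concave with $\Gamma\succ0$ and covariance $A$. Suppose that $-\beta\Gamma\preceq Q\preceq\beta\Gamma$. For every $v$ and $0<r\le c$,*

$$
|v^\top Qv|\le C\{r^{-2}\|F\|_{L^2(\mu)}+r\beta\}\,v^\top A^{-1}v+\beta\,v^\top(A^{-1}-\Gamma)v .
$$

**Proof.** By an affine change and scaling, assume that $\mu$ is centered, $\Gamma=I$ and $v^\top A^{-1}v=1$. Then $A\preceq I$ and $|v|\le1$. The variable $\xi=v^\top A^{-1}x$ is log-concave with variance one.

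Let $d\mu'\propto e^{r\xi}d\mu$. The exponential tails in (F1) give

$$
\|d\mu'/d\mu-1-r\xi\|_{L^2(\mu)}\le Cr^2,\qquad \mathrm{KL}(\mu'\|\mu)\le r^2/2+Cr^3 .
$$

Couple $X_0\sim\mu$ and $X_1\sim\mu'$ optimally, and put $\Delta=X_1-X_0$. Then $|\mathrm E\Delta-rv|\le Cr^2$. By (F4),

$$
\mathrm E|\Delta-\mathrm E\Delta|^2\le r^2(1-|v|^2)+Cr^3 .
$$

Also $\Delta^\top Q\Delta=2\{F(X_0)+F(X_1)-2F(X_{1/2})\}$. By (F3) and Cauchy–Schwarz, $|\mathrm E\Delta^\top Q\Delta|\le C\|F\|_{L^2(\mu)}$. Split this expectation into the contributions of $\mathrm E\Delta$ and $\Delta-\mathrm E\Delta$, and divide by $r^2$. ∎

Call a law *regular* if it has density $e^{-V}$ on an ellipsoid, with $V$ convex and smooth on a neighborhood of its closure. The next lemma refines the third-moment bound of [2,13] by using strong convexity. Inequality (7) in its proof is due to those papers, following [7]. We include the argument for completeness.

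**Lemma 4.** *Let $\xi$ be regular, isotropic and $P$-log-concave, where $P=\operatorname{diag}(p_i)$. Put $T_u=\mathrm E\{(u^\top\xi)\xi\xi^\top\}$. Then*

$$
\sum_{i,j}(1+p_i+p_j)(T_u)_{ij}^2\le8\,u^\top(I-P)u .
$$

**Proof.** By [1] and [11], there is a smooth convex $\psi$ on $\mathbb R^d$ whose gradient maps the probability density $e^{-\psi}$ to the law of $\xi$. Its Hessian $H$ is positive definite and bounded, and

$$
\log\det H=V(\nabla\psi)-\psi .
$$

Take expectations under $e^{-\psi}$, with $\xi=\nabla\psi$. Integration by parts gives $\mathrm EH=I$. Define

$$
\mathcal Lf=e^\psi\operatorname{div}(e^{-\psi}H^{-1}\nabla f)=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla V(\xi)^\top\nabla f .
$$

Differentiating the equation for $\psi$ twice gives

$$
\mathcal LH=\Xi+H\nabla^2V(\xi)H-H,\qquad\Xi_{kl}=\operatorname{tr}(H^{-1}\partial_kH\,H^{-1}\partial_lH). \tag{6}
$$

If $f$ is smooth and bounded and $\mathcal Lf$ is bounded below, then $\mathrm E\mathcal Lf\le0$. Indeed, $\mathcal L\psi=d-\nabla V(\xi)^\top\xi$ is bounded. Testing it against $(2N-\psi)_+$ gives

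$$
\mathrm E\{\nabla\psi^\top H^{-1}\nabla\psi;\ \psi<2N\}=O(N).
$$

Let $\chi$ be a smooth cutoff equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The compactly supported functions $\chi_N=\chi(\psi/N)$ satisfy $\mathrm E|\mathcal L\chi_N|\to0$. Thus $\mathrm E\chi_N\mathcal Lf=\mathrm Ef\mathcal L\chi_N\to0$, and Fatou's lemma proves the claim.

For $B\succeq0$, put $e_B=\sum_{k,l}(H^{-1})_{kl}\operatorname{tr}(B\,\partial_kH\,B\,\partial_lH)\ge0$. At a given point, choose linear coordinates in which $H=I$ and $B=\operatorname{diag}(b_i)$. Symmetry of the third derivatives gives

$$
\operatorname{tr}(BHB\,\Xi)=\sum\psi_{ijk}^2b_k^2\ge\sum\psi_{ijk}^2b_ib_j=e_B .
$$

By (6), $\frac12\mathcal L\operatorname{tr}(BHBH)\ge2e_B-\operatorname{tr}(BHBH)$. Hence $2\mathrm Ee_B\le\mathrm E\operatorname{tr}(BHBH)$.

The Brascamp–Lieb inequality $\operatorname{var}f\le\mathrm E\nabla f^\top H^{-1}\nabla f$ [4], applied to the entries of $B^{1/2}HB^{1/2}$, gives $\mathrm E\operatorname{tr}(BHBH)-\operatorname{tr}B^2\le\mathrm Ee_B$. Therefore

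$$
\mathrm E\operatorname{tr}(BHBH)\le2\operatorname{tr}B^2. \tag{7}
$$

This extends to all symmetric $B$, since replacing $B$ by $|B|$ does not decrease the left side.

Applying the claim to $f=u^\top Hu$ gives

$$
\mathrm Eu^\top\Xi u+\mathrm E(Hu)^\top P(Hu)\le|u|^2. \tag{8}
$$

In particular, the third derivatives of $\psi$ are integrable. Integration by parts yields $\mathrm E\psi_{ijk}=\mathrm EH_{ij}\xi_k=\frac12\mathrm E\xi_i\xi_j\xi_k$. By Cauchy–Schwarz and (7),

$$
\operatorname{tr}T_u^2=2\mathrm E\operatorname{tr}(T_u\partial_uH)\le2(\mathrm Eu^\top\Xi u)^{1/2}(2\operatorname{tr}T_u^2)^{1/2}.
$$

So the first term of (8) is at least $\operatorname{tr}T_u^2/8$. Bessel's inequality for $1,\xi_1,\dots,\xi_d$ bounds the second term below by $u^\top Pu+\frac14\sum p_i(T_u)_{ij}^2$. Symmetrizing in $i,j$ completes the proof. ∎

**Proof of Theorem 2.** Let $\Lambda_d$ be the least constant such that

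$$
\|A^{1/2}QA^{1/2}\|_{\rm op}\le\Lambda_d\|F\|_{L^2(\mu)} \tag{9}
$$

for all quadratic $F$ and all log-concave densities $\mu$ on $\mathbb R^d$, where $A$ is the covariance. It is finite by (F1). We show that $\Lambda_d\le C+\Lambda_d/2$.

By Gaussian smoothing, truncation and an affine change, it suffices to consider a regular isotropic $\mu$. Normalize $\|F\|_{L^2(\mu)}=1$ and fix a unit vector $v$.

*Step 1: localization.* We use Eldan's stochastic localization [8] with a modified control. Let

$$
\mu_t(dx)\propto\exp(\theta_t^\top x-x^\top\Gamma_tx/2)\,\mu(dx)
$$

have mean $a_t$ and covariance $A_t$. Suppressing $t$, put

$$
P=A^{1/2}\Gamma A^{1/2},\qquad D=P+I/8,\qquad N=A^{-1/2}DA^{-1/2}=\Gamma+A^{-1}/8 .
$$

By (F4), $0\preceq P\preceq I$. Starting from $\theta_0=0$ and $\Gamma_0=0$, solve

$$
d\theta=Na\,dt+A^{-1/2}D^{1/2}dW,\qquad d\Gamma=N\,dt,
$$

where $W$ is a standard Brownian motion in $\mathbb R^d$. The coefficients are locally Lipschitz.

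With $\xi=A^{-1/2}(x-a)$, Itô's formula gives $d\mu_t=\xi^\top D^{1/2}dW\,\mu_t$. Define the symmetric matrices $M_j=\int\xi\xi^\top(\xi^\top D^{1/2}e_j)\,d\mu_t$. Then

$$
dA=\sum_jA^{1/2}M_jA^{1/2}dW_j-ANA\,dt .
$$

Consequently $K=A^{-1}-\Gamma=A^{-1/2}(I-P)A^{-1/2}$ satisfies

$$
dK=A^{-1/2}\sum_j(-M_j\,dW_j+M_j^2\,dt)A^{-1/2}. \tag{10}
$$

Let $T_u$ be as in Lemma 4, computed under $\mu_t$. Since $M_ju=T_uD^{1/2}e_j$, that lemma gives $\sum_jM_j^2\preceq9I$. The drift of $\operatorname{tr}A^{-1}$ is therefore at most $C\operatorname{tr}A^{-1}$. Hence $A^{-1}$ does not explode. As $a_t$ is bounded, neither $\Gamma$ nor $\theta$ explodes.

The process $\sigma_t^2=\int F^2d\mu_t$ is a bounded martingale of mean one. By Doob's inequality, $\sigma^*=\sup_{t\le1}\sigma_t$ satisfies $\mathrm E(\sigma^*)^{3/2}\le C$. For $t\ge1$, we have $\Gamma_t\succeq\frac18e^{t-1}\int_0^1A_s^{-1}ds$. Applying (9) to each $\mu_s$ gives

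$$
-\beta_t\Gamma_t\preceq Q\preceq\beta_t\Gamma_t,\qquad\beta_t=8e^{1-t}\Lambda_d\sigma^*. \tag{11}
$$

*Step 2: a signed matrix martingale.* Put $L=P+I/2$ and $G_j=A^{1/2}LM_jA^{-1/2}$. Starting from $S_0^+=vv^\top$ and $S_0^-=0$, solve the linear system

$$
dS^\pm=\sum_j(G_jS^\pm+S^\pm G_j^\top)\,dW_j+\sum_jG_j(S^++S^-)G_j^\top dt .
$$

Both matrices stay positive semidefinite. To see this, let $Z$ be the invertible solution of $dZ=\sum_jG_jZ\,dW_j$ with $Z_0=I$. The matrices $\tilde S^\pm=Z^{-1}S^\pm Z^{-\top}$ solve

$$
d\tilde S^\pm/dt=\sum_j\tilde G_j\tilde S^\mp\tilde G_j^\top,\qquad \tilde G_j=Z^{-1}G_jZ,
$$

and Picard iteration preserves positivity.

Write $\bar S=S^++S^-$ and $\Theta=A^{-1/2}\bar SA^{-1/2}$. Put

$$
m_t=\operatorname{tr}\Theta,\qquad k_t=\operatorname{tr}(K\bar S)=\operatorname{tr}\{(I-P)\Theta\}\le m_t .
$$

The drift of $m_t$ is $\operatorname{tr}(\Theta D)+\sum_j\operatorname{tr}\{\Theta M_j(I-2L+2L^2)M_j\}$. Its diffusion coefficients are $\operatorname{tr}\{\Theta(2L-I)M_j\}$. Since $\sum_jM_j^2\preceq9I$, the drift and the Euclidean norm of the diffusion vector are at most $Cm_t$. Thus

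$$
\mathrm Em_\tau^3\le e^{Ct}\quad\text{for all stopping times }\tau\le t. \tag{12}
$$

The difference $S^+-S^-$ has no drift. Since $A_t$ is bounded, (12) makes it a true martingale. Hence

$$
v^\top Qv=\mathrm E\operatorname{tr}\{Q(S_t^+-S_t^-)\}. \tag{13}
$$

*Step 3: $k_t$ grows more slowly than $e^t$.* By (10), the drift of $k_t$ is $\sum_j\operatorname{tr}\{\Theta M_j\phi(P)M_j\}$, where

$$
\phi(P)=I-2L+2L^2(I-P),\qquad\text{that is,}\qquad\phi(x)=\tfrac12-\tfrac12x-2x^3 .
$$

In an orthonormal eigenbasis of $P$,

$$
\sum_ju^\top M_j\phi(P)M_ju=\sum_{i,j}(T_u)_{ij}^2\,\phi(p_i)(p_j+\tfrac18).
$$

For $x,y\ge0$ and $s=x+y$,

$$
\begin{aligned}
4\{\phi(x)(y+\tfrac18)+\phi(y)(x+\tfrac18)\}
&=\tfrac12+\tfrac74s-s^3-xy\{4+8(x^2+y^2)-3s\}\\
&\le\tfrac12+\tfrac74s-s^3\ \le\ \tfrac78(1+s).
\end{aligned}
$$

The first inequality uses $8(x^2+y^2)\ge4s^2$. The second uses $s^3+\frac38\ge3(3/16)^{2/3}s\ge\frac78s$.

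Symmetrizing and applying Lemma 4, we obtain

$$
\sum_jM_j\phi(P)M_j\preceq\tfrac78(I-P).
$$

So $e^{-7t/8}k_t$ is a nonnegative supermartingale. Condition at time one and use Hölder's inequality with (12). For $t\ge1$,

$$
\mathrm E\beta_tk_t\le Ce^{-t/8}\Lambda_d\,\mathrm E\sigma^*m_1\le Ce^{-t/8}\Lambda_d .
$$

*Step 4: conclusion.* By (11), Lemma 3 applies to $\mu_t$. Apply it to the eigenvectors of $S_t^\pm$ and use (12) and (13). This gives

$$
|v^\top Qv|\le C\,\mathrm E\{(r^{-2}\sigma_t+r\beta_t)m_t\}+\mathrm E\beta_tk_t
\le Ce^{Ct}r^{-2}+C(re^{Ct}+e^{-t/8})\Lambda_d .
$$

Choose $t$ large and then $r$ small, both absolute, so that the last term is at most $\Lambda_d/2$. Taking the supremum over $v,F,\mu$ gives $\Lambda_d\le C$. Apply (9) to $F-\mathrm EF$. ∎

### A.5. Proofs of the consequences

**Proof of Theorem 3.** Consider first an admissible space of type (i). The seminorms $\|g\|_*$ and $\|g'''\|_\infty$ have the same kernel on $\mathcal S$, so they are equivalent.

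If $\|g'''\|_\infty=1$, then $g'''$ has constant sign and is bounded away from zero on some subinterval of $\mathcal I$. This persists under small uniform perturbations of $g'''$. By compactness, the length and the lower bound can be chosen uniformly over such $g$. Normalize $\max_j\|g_j'''\|_\infty=1$, the zero case being trivial. Then (A.2) and Theorem 1, applied to $F$ or $-F$, give (3).

For type (ii), Theorem 2 and (A.1) give $\|F\|_2\ge c\max_j\|g_j\|_*$. Quadratic polynomials of log-concave vectors satisfy $\|F\|_4\le C\|F\|_2$ [6]. The Paley–Zygmund inequality gives (3).

Applying (3) to $F-\mathrm EF$ proves the first bound in (4). For the second, write $g_j(u)=a_j+b_ju+r_j(u)$, where $r_j$ is orthogonal to affine functions in $L^2(\mathcal I)$. Finite dimensionality gives $|r_j'(u)|\le C\|g_j\|_*(1+u^2)$. Assumptions (A.1) and (A.2) bound the fourth moments of the $U_j$. By (F2),

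$$
\sum_j\operatorname{var}r_j(U_j)+\operatorname{var}\sum_jr_j(U_j)\le C\sum_j\|g_j\|_*^2\le Cd\operatorname{var}F .
$$

Finally, $\kappa\sum_jb_j^2\le\operatorname{var}\{F-\sum_jr_j(U_j)\}\le Cd\operatorname{var}F$. ∎

**Proof of Corollary 1.** For $G$ as in (2), put $\mathcal N(G)=\max_j\|g_j\|_*+|\alpha|$. Let $z'$ be a conditionally independent copy of $z$ given $U$. The variable $G(U,z)-G(U,z')$ is bounded by $2|\alpha|/\kappa$ and has second moment at least $2\kappa|\alpha|^2$. Hence $\Pr(|G|\ge c|\alpha|)\ge c$.

If $|\alpha|$ is at most a small multiple of $\max_j\|g_j\|_*$, use (3) and the boundedness of $z$ instead. In either case, $\Pr\{|G|\ge c\mathcal N(G)\}\ge c$.

The sets $\{|G|\ge t\}$ form a class of Vapnik–Chervonenkis dimension at most $Cd$. Their empirical and true probabilities have expected maximal deviation at most $C\sqrt{d/n}$ [22]. For $d\le cn$, the bounded differences inequality shows that, with probability at least $1-e^{-cn}$,

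$$
\mathcal N(G)^2\le\frac Cn\sum_iG(U_{(i)},z_i)^2\quad\text{for all }G .
$$

On this event, the vector of fitted values determines $\alpha$ and $g_k$ modulo affine functions. It does so through a linear map of norm at most $Cn^{-1/2}$ and rank at most $\dim\mathcal S+p$.

Compose this map with the least squares projection. The errors contribute at most $\sigma^2$ times its squared Hilbert–Schmidt norm, which is at most $C\sigma^2/n$. The approximation error contributes at most $C\rho_n^2$. ∎

**Proof of Theorem 4.** The functions $g_j$ are continuously differentiable, and $a_j=\|g_j'\|_\infty\le C\|f_j\|_{\mathcal H^2}$ is square summable. By (F2), the series converges in $L^2$.

By linearity, it suffices to consider a representation (1) of the zero function. Subtracting its conditional expectation given $X$ shows that $\alpha=0$, and then $b=0$. Thus $F_d(U)=\sum_{j\le d}g_j(U_j)\to0$ in probability.

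Suppose that some $g_k(U_k)$ is not almost surely zero. After a change of sign, there are $\eta\in(0,1/2]$ and an interval $J$ such that $g_k'\ge\eta$ on $J$ and $\Pr(U_k\in J)\ge\eta$. As in Section A.3, Lemma 2 applies to the conditional law given $U_k\in J$, in every dimension $d\ge k$. It supplies directions with $|v|\le B$, where $B$ depends only on $\eta$.

Choose $L$ with $B(\sum_{j>L}a_j^2)^{1/2}\le\eta/4$. Then choose $\delta\le\eta^3/12$ with $\delta(\eta+\sum_{j\le L}a_j)\le\eta/4$, and let $h=h(\eta^3/12,\delta)$. For large $d$, the set

$$
\mathcal G=\{x:x_k\in J,\ |F_d(x)|<h\eta/4\}
$$

has conditional probability at least $199/200$. Lemma 2 gives $x,x+hv\in\mathcal G$ with

$$
F_d(x+hv)-F_d(x)\ge h\Big\{\eta(1-\delta)-\delta\sum_{j\le L}a_j-B\Big(\sum_{j>L}a_j^2\Big)^{1/2}\Big\}\ge h\eta/2 .
$$

This contradicts the definition of $\mathcal G$. ∎
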